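\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\bt}{\beta^{\natural}}
\newcommand{\Pt}{\Pi^{\natural}}
\newcommand{\bml}{\widehat{\beta}_{\mathsf{ML}}}
\newcommand{\Pml}{\widehat{\Pi}_{\mathsf{ML}}}
\newcommand{\pset}{\mathcal{P}_n}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bf A Short Proof of the Statistical Limits for\\ Sparse Recovery with Shuffled Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

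\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the model $y=\Pt X\bt+w$, in which $\Pt$ is an unknown $n\times n$ permutation matrix, $\bt\in\RR^p$ is an unknown $k$-sparse signal, and $X$ and $w$ are Gaussian. The main theorem of \citet{ZL} says that exhaustive search recovers $\Pt$ and $\supp(\bt)$ when $n\gtrsim k\log p$, $\log\snr\gtrsim\log n+\frac kn\log\frac{ep}{k}$, and the non-zero entries of $\bt$ are not small compared with the noise. This $\snr$ matches their minimax lower bound.

We give a short proof with explicit constants. It conditions on $y$ and discards the event that two entries of $y$ are close in absolute value. All wrong permutations then obey the same estimate, which comes from the volume of an ellipsoid, and a plain union bound applies. The only result quoted in this proof is the $\chi^2$ tail bound. We also give short proofs of the lower bound and of the guarantee for the practical permutation estimator of Zhang and Li.
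\end{abstract}

\section{Introduction}
In linear sensing with shuffled labels, one observes a design matrix $X\in\RR^{n\times p}$ together with
\[
y=\Pt X\bt+w,
\]
and knows neither the signal $\bt$, nor the permutation matrix $\Pt$, nor the noise $w$. Such data arise when records are merged without a common identifier. \citet{ZL} studied $k$-sparse signals, for which $n$ may be much smaller than $p$. They determined, up to a constant factor, the logarithm of the \emph{signal-to-noise ratio} ($\snr$) needed to recover $(\Pt,\supp(\bt))$. The hard direction is their Theorem~4, on the \emph{maximum likelihood} (ML) estimator. We call it the main theorem, and our aim is to simplify its proof.

The existing analyses face the following obstacle. A permutation that differs from $\Pt$ by one transposition beats $\Pt$ with a probability that is only polynomially small. One cannot multiply such a probability by $n!$. The permutations are therefore grouped by their distance from $\Pt$, and each group needs its own estimate for a sum of dependent Gaussian squares.

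We observe that all these polynomially likely errors have one cause, namely two entries of $y$ that nearly coincide up to sign. If this event is removed \emph{before} the union bound, even a transposition has probability much smaller than $1/n!$ of fitting the data. No grouping is then needed.

\vspace{0.1in}\noindent\textbf{Related work.}
For signals without sparsity, \citet{PWC} proved that the ML estimator succeeds at an $\snr$ polynomial in $n$. They group permutations by Hamming distance and split the displaced indices into three sets to gain independence. \citet{ZL} extend this scheme to sparse signals in their Lemmas~2--5. \citet{LWX} find the sharp threshold $n^{4+o(1)}$ for $p=o(n)$. They use the full cycle structure, a net over the signal, and separate arguments for near and far permutations. More recent papers study detection \citep{GWX} and inference with few mismatches \citep{OI}.

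The individual tools in our proof are known. The Cauchy--Schwarz step in \eqref{eq:angle} and the use of random projections both appear in \citet{PWC}. The minimum spacing of a Gaussian sample is used by \citet{SB} to analyze sorting when a good estimate of $\bt$ is available. The $\chi^2$ law of the residual of a wrong support is standard in subset selection \citep{Wa}. What we add is the order of the argument: conditioning on $y$ lets one spacing event control every candidate, with no preliminary estimate of $\bt$.

\vspace{0.1in}\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the main theorem without Hamming distances, cycle decompositions, nets, or cross terms between signal and noise. The proof needs $\snr\ge n^{12}$, whereas the explicit condition in \citet[Lemma~2]{ZL} needs at least $n^{148}$. The same estimate covers the noiseless case, and permutation recovery for every $n\ge k+2$.
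\item We show that the same two tools, spacing and rotational invariance, also apply to the practical estimator of \citet{ZL}. The resulting proof needs no restricted eigenvalue condition.
\end{itemize}

\noindent\textbf{Notations.}
Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$ for a positive constant $C$. The matrix $X_S$ consists of the columns of $X$ indexed by $S$, and $\spn(\cdot)$ is the span of the listed columns. The orthogonal projection onto a subspace $W$ is $P_W$. The set of admissible permutation matrices is $\pset$. It contains all $n!$ of them by default, although the proofs allow any subset.

\section{Problem Statement}
Throughout,
\begin{equation}\label{eq:model}
y=\Pt X\bt+w,
\end{equation}
where $X$ has i.i.d.\ $\mathsf N(0,1)$ entries and $w\sim\mathsf N(0,\sigma^2I)$ is independent of $X$. The matrix $\Pt\in\pset$ and the vector $\bt\ne0$ are deterministic. We write $T=\supp(\bt)$, assume $|T|\le k\le p$ and $n,p\ge2$, and put $\snr=\|\bt\|^2/\sigma^2$. Except in the noiseless case, $\sigma>0$.

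Table~\ref{tab:map} lists the results. The proof of the main theorem does not depend on the other three.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Result & Statement & In \citet{ZL} & Proof\\
\midrule
Lower bound & Theorem~\ref{thm:lb} & Theorem 1 & Appendix~\ref{app:lb}\\
ML estimator, noiseless & Theorem~\ref{thm:noiseless} & Theorem 3 & Appendix~\ref{app:ml}\\
\textbf{ML estimator, noisy} & \textbf{Theorem~\ref{thm:main}} & \textbf{Theorem 4} & \textbf{Appendix~\ref{app:ml}}\\
Practical estimator & Theorem~\ref{thm:prac} & Theorem 5 & Appendix~\ref{app:prac}\\
\bottomrule
\end{tabular}
\caption{Roadmap, with the main theorem in bold.}\label{tab:map}
\end{table}

\section{Statistical Lower Bounds}
We first record the benchmark that the ML estimator has to meet.

\begin{theorem}\label{thm:lb}
Fix the value of $\snr$ and let $M=|\pset|\binom pk$. Every estimator $(\widehat\Pi,\widehat\beta)$ satisfies
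\[
\sup_{\Pt,\bt}\PP\big((\widehat\Pi,\supp(\widehat\beta))\ne(\Pt,T)\big)\ge1-\sqrt{(1+\snr)^n/M}.
\]
In particular, the left side exceeds $1/2$ if $n\log(1+\snr)+2\le\log M$.
\end{theorem}

For $|\pset|=n!$ and $k\le n$, reliable recovery thus requires
\begin{equation}\label{eq:necessary}
\log(1+\snr)\ge\log n+\frac kn\log\frac{ep}k-O(1).
\end{equation}
The proof is the standard second-moment variant of Fano's method (see \citealp{Gu}), and we include it for completeness.

\section{The Maximum Likelihood Estimator}\label{sec:ml}
The estimator under study is
\begin{equation}\label{eq:ml}
(\Pml,\bml)\in\argmin_{\Pi\in\pset,\ \|\beta\|_0\le k}\|y-\Pi X\beta\|.
\end{equation}
All statements below hold however ties are broken.

\subsection{A warm-up example: the noiseless case}
\begin{theorem}\label{thm:noiseless}
If $\sigma=0$ and $n\ge k+2$, then $(\Pml,\bml)=(\Pt,\bt)$ almost surely.
\end{theorem}

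By comparison, \citet[Theorem~3]{ZL} assume $n\gtrsim k\log p$ and allow an error probability of order $n^{-2}$. Almost sure uniqueness results of this kind are known from other methods; see \citet{HSS} for dense signals and \citet{PT} for sparse ones. Here the result follows at once from the lemmas used for the noisy case.

\subsection{The noisy case}
\begin{theorem}[Main theorem]\label{thm:main}
Let $|T|=k$ and $0<\gamma\le1/5$. Suppose that
\begin{enumerate}
\item[(i)] $n\ge20\gamma^{-2}\,k\log(ep/k)$,
\item[(ii)] $\log\snr\ge12\log n$,
\item[(iii)] $\min_{i\in T}|\bt_i|^2/\sigma^2\ge5\gamma$.
\end{enumerate}
Then
\[
\PP\big((\Pml,\supp(\bml))\ne(\Pt,T)\big)\le n^{-2}+3e^{-\gamma^2n/20}.
\]
\end{theorem}

This contains Theorem~4 of \citet{ZL}. Indeed, suppose that $\min_{i\in T}|\bt_i|^2/\sigma^2\ge c$ for any constant $c>0$, and take $\gamma=\min(c,1)/5$. Since $\log(ep/k)\le3\log p$, condition (i) follows from $n\ge60\gamma^{-2}k\log p$. Condition (ii) follows from $\log\snr\ge12(\log n+\frac kn\log\frac{ep}k)$. The error probability is then at most $n^{-2}+3e^{-3k\log p}$.

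\begin{proof}[Proof outline]
The truth has residual $\|w\|\approx\sigma\sqrt n$, so we show that every wrong candidate has a larger one. With probability at least $1-n^{-2}$, the numbers $|y_i|$ are separated by $\delta=n^{-4}\|\bt\|$. Every non-trivial rearrangement of $y$ then lies at distance at least $\delta$ from the line through $y$. Given $y$, the design is rotationally invariant around this line. Hence $k$ of its columns reduce the distance from $\delta$ to $r$ with probability at most $2^{n/2}(r/\delta)^{n-k-1}$. For $r\approx\sigma\sqrt n$ this survives a union bound over all permutations and supports. With the right permutation, a missed coordinate of $\bt$ simply acts as extra noise. The full proof is in Appendix~\ref{app:ml}.
\end{proof}

\begin{remark}
As in \citet[Section~4]{ZL}, the estimator is given the exact sparsity number. If only $|T|\le k$ is known, \eqref{eq:ml} uses its spare coordinates to fit the noise. The same proof then gives $\Pml=\Pt$ and $\supp(\bml)\supseteq T$.
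\end{remark}

For the permutation alone, assumptions (i) and (iii) can be removed.

\begin{corollary}\label{cor:few}
Let $n\ge k+2$ and $0<\eta<1$. We have $\PP(\Pml\ne\Pt)\le\eta+2e^{-n/8}$ provided that
\[
\log\snr\ge\log\frac{2n^5}{\eta^2}+\frac{2n\log(2n)+2k\log(ep/k)}{n-k-1}.
\]
\end{corollary}

Take $\eta=n^{-2}$. For $n\ge2k+2$ this condition has the order of \eqref{eq:necessary}, even when the term $\frac kn\log\frac{ep}k$ dominates. For $k=p$ it gives the scaling $\log\snr\gtrsim\frac n{n-p}\log n$ of \citet[Theorem~1]{PWC}.

\section{Practical Estimator}
Suppose that $\Pt$ moves only $h$ rows. \citet{ZL} regard these rows as outliers and compute
\begin{align}
(\widetilde\beta,\widetilde\Xi)&\in\argmin_{\beta,\,\Xi}\ \frac1{2n}\|y-X\beta-\sqrt n\,\Xi\|^2+\lambda_\beta\|\beta\|_1+\lambda_\Xi\|\Xi\|_1,\label{eq:lasso}\\
\widehat\Pi&\in\argmax_{\Pi\in\pset}\ \langle y,\Pi X\widetilde\beta\rangle,\label{eq:sort}
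\end{align}
with $\lambda_\beta=c_0\sigma\sqrt{(\log p)/n}$ and $\lambda_\Xi=c_1\sigma\sqrt{(\log n)/n}$. In this section we adopt their standing assumption $n\le p$.

\begin{theorem}\label{thm:prac}
Fix $\varepsilon>0$, and let $c_0,c_1$ be large enough in terms of $\varepsilon$. There is a constant $C=C(\varepsilon,c_0,c_1)$ such that $\PP(\widehat\Pi=\Pt)\ge1-2n^{-\varepsilon}$ whenever (i) $n\ge Ck\log p$, (ii) $h\le n/(C\log n)$, and (iii)
\[
\snr\ge Cn^{4+2\varepsilon}B,\qquad\text{where }B=\Big(1+\frac{k^2\log p+kh\log n}{n}\Big)\log n .
\]
\end{theorem}

The $\snr$ assumption of \citet[Theorem~5]{ZL} implies
\[
\snr\gtrsim n^{4+2\varepsilon}\Big(\log^2n+\frac{\max(k^2\log p,\ h^2\log n)}{n}\log(np)\Big).
\]
This in turn implies (iii), because $kh\log n\le\max(k^2\log p,\,h^2\log n)$.

Our proof uses the primal--dual witness method of \citet{Wb}, which \citet{NT} applied to the signed supports in \eqref{eq:lasso}. We verify dual feasibility by a symmetry argument.

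\section{Conclusion}
Once the entries of $y$ are separated in absolute value, all wrong permutations can be treated alike. This reduces the main theorem of \citet{ZL} to a spacing bound, a volume bound and a $\chi^2$ tail bound. We have not optimized the exponent $12$, and the argument as given does not reach the sharp exponent $4$ that \citet{LWX} obtain for dense signals and vanishing error probability.

\appendix

\section{Proof of Statistical Lower Bound}\label{app:lb}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Rescale so that $\sigma=1$, put $s=\snr$, and let $\phi_v$ be the $\mathsf N(0,v)$ density. Consider the $M$ hypotheses $\theta=(\Pi,S)$ with $|S|=k$ and signal $\beta=\sqrt{s/k}\,\mathbf 1_S$. Let $Q$ be the law under which $y\sim\mathsf N(0,(1+s)I)$ is independent of $X$. With $z=\Pi X\beta$, the likelihood ratio of $\theta$ against $Q$ is $L_\theta=\prod_i\phi_1(y_i-z_i)/\phi_{1+s}(y_i)$. Since $\phi_1^2=\phi_{1/2}/(2\sqrt\pi)$,
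\[
(\EE_QL_\theta^2)^{1/n}=\iint\frac{\phi_s(a)\,\phi_1(b-a)^2}{\phi_{1+s}(b)}\,da\,db
=\frac1{2\sqrt\pi}\int\frac{\phi_{s+1/2}(b)}{\phi_{s+1}(b)}\,db=1+s.
\]
The success probability of any estimator, averaged over $\theta$, is therefore at most
\[
\frac1M\,\EE_Q\max_\theta L_\theta\le\frac1M\Big(\sum_\theta\EE_QL_\theta^2\Big)^{1/2}=\sqrt{(1+s)^n/M}.\qedhere
\]
\end{proof}

\section{Analysis of ML Estimator}\label{app:ml}

\subsection{Notation definition}
Multiplying \eqref{eq:model} by $(\Pt)^\top$ preserves the law of the noise, so we assume $\Pt=I$ in this appendix. The letter $S$ ranges over the subsets of $\{1,\dots,p\}$ of size at most $k$. Their number is $N\le(ep/k)^k$. Define
\[
R(\Pi,S)=\dist\big(\Pi^\top y,\ \spn(X_S)\big),\qquad
\Delta(y)=\min_{i\ne j}\big||y_i|-|y_j|\big|.
\]
The truth is feasible in \eqref{eq:ml}, and hence
\begin{equation}\label{eq:basic}
R\big(\Pml,\supp(\bml)\big)\le\|w\|.
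\end{equation}

\subsection{Proof of Theorem~\ref{thm:noiseless}}
\begin{proof}
Let $S=\supp(\bml)$. By \eqref{eq:basic}, $R(\Pml,S)=0$. Lemma~\ref{lem:perm} with $r=0$ and $\delta\downarrow0$ gives $\Pml=I$ almost surely, and Lemma~\ref{lem:supp} then gives $S\supseteq T$. Thus $X_S(\bml-\bt)_S=0$. Almost surely any $k$ columns of $X$ are linearly independent, so $\bml=\bt$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $r^2=(1+\gamma)n\sigma^2$. By Fact~\ref{fact:chi}, $\PP(\|w\|>r)\le e^{-\gamma^2n/8}$. By \eqref{eq:basic} and $|T|=k$, it remains to show that $R(\Pi,S)>r$ whenever $\Pi\ne I$ or $S\not\supseteq T$. Assumption (i) gives
\[
n\ge500k,\qquad k\le\gamma n,\qquad N\le e^{\gamma^2n/20}\le2^{n/2}.
\]

\noindent\textbf{Stage I: $\Pi\ne I$.}
Take $\delta=n^{-4}\|\bt\|$. By (ii), $r/\delta\le\sqrt2\,n^{-3/2}\le n^{-1.4}$. Also $n-k-1\ge0.99n$. By Lemma~\ref{lem:perm}, this stage fails with probability at most
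\[
n^{-2}+(2n)^n\,n^{-4n/3}\le n^{-2}+e^{-n}.
\]

\noindent\textbf{Stage II: $\Pi=I$ and $S\not\supseteq T$.}
We have $n-|S|\ge(1-\gamma)n\ge4n/5$. By Lemma~\ref{lem:supp}, (iii) and Fact~\ref{fact:chi}, with probability at least $1-e^{-\gamma^2n/10}$,
\[
R(I,S)^2\ge(1+5\gamma)(1-\gamma)^2n\sigma^2>(1+3\gamma-10\gamma^2)n\sigma^2\ge r^2.
\]
This stage therefore fails with probability at most $Ne^{-\gamma^2n/10}\le e^{-\gamma^2n/20}$. Adding the three failure probabilities proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:few}]
Use \eqref{eq:basic} and Lemma~\ref{lem:perm} with $r=\sigma\sqrt{2n}$ and $\delta=\eta\|\bt\|/n^2$. The hypothesis says that $(r/\delta)^{n-k-1}\le(2n)^{-n}(ep/k)^{-k}$, so the bound in the lemma is at most $\eta+2^{-n/2}$. Finally, $\PP(\|w\|>r)\le e^{-n/8}$.
\end{proof}

\subsection{Supporting lemmas for Section~\ref{sec:ml}}

\begin{lemma}[Wrong permutations]\label{lem:perm}
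For $n\ge k+2$, $\sigma\ge0$, $r\ge0$ and $\delta>0$,
\[
\PP\big(R(\Pi,S)\le r\text{ for some }\Pi\ne I\text{ and some }S\big)\le\frac{n^2\delta}{\|\bt\|}+n!\,N\,2^{n/2}\Big(\frac r\delta\Big)^{n-k-1}.
\]
\end{lemma}

\begin{proof}
\textbf{Step I: spacing.}
The number $\Delta(y)$ is the smallest of the $n(n-1)$ quantities $|y_i\pm y_j|$ with $i<j$. Each $y_i\pm y_j$ is Gaussian with variance at least $2\|\bt\|^2$, so its density is at most $1/(2\|\bt\|)$. Hence
\begin{equation}\label{eq:gap}
\PP(\Delta(y)\le\delta)\le n^2\delta/\|\bt\|.
\end{equation}
From now on we condition on a value of $y$ with $\Delta(y)>\delta$, and we fix $\Pi\ne I$ and $S$. Write $(\Pi^\top y)_i=y_{\pi(i)}$, and let $v$ be the projection of $\Pi^\top y$ onto $y^\perp$. By Cauchy--Schwarz, and because $\pi$ moves at least two indices,
\begin{equation}\label{eq:angle}
\|v\|^2=\|y\|^2-\frac{\langle y,\Pi^\top y\rangle^2}{\|y\|^2}\ge\|y\|^2-|\langle y,\Pi^\top y\rangle|\ge\frac12\sum_i\big(|y_i|-|y_{\pi(i)}|\big)^2\ge\delta^2.
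\end{equation}

\noindent\textbf{Step II: rotation.}
Regress $X$ on $y$, that is, set
\[
G=X-\frac{y\,(\bt)^\top}{\|\bt\|^2+\sigma^2}.
\]
The pair $(G,y)$ is jointly Gaussian and uncorrelated, so $G$ is independent of $y$. The rows of $G$ are i.i.d.\ centered Gaussian vectors, so $UG$ has the same law as $G$ for every orthogonal $U$. Given $y$, the law of the subspace
\[
W=\spn(y,G_S)^\perp\subseteq y^\perp
\]
is thus invariant under the orthogonal maps of $y^\perp$, and $\dim W\ge n-k-1$.

Since $W$ is orthogonal to $y$ and to the columns of $X_S$, we have $R(\Pi,S)\ge\|P_W\Pi^\top y\|=\|P_Wv\|$. By \eqref{eq:angle} and Lemma~\ref{lem:vol} applied in $y^\perp$,
\[
\PP\big(R(\Pi,S)\le r\mid y\big)\le\PP\big(\|P_Wv\|\le(r/\delta)\|v\|\mid y\big)\le2^{n/2}(r/\delta)^{n-k-1}.
\]
Sum over the at most $n!\,N$ pairs $(\Pi,S)$ and add \eqref{eq:gap}.
\end{proof}

\begin{lemma}[Wrong supports]\label{lem:supp}
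If $|S|<n$, then $R(I,S)^2$ has the law of $\big(\sigma^2+\|\bt_{T\setminus S}\|^2\big)\,\chi^2_{n-|S|}$.
\end{lemma}

\begin{proof}
The vector $y-X_S\bt_S=X_{T\setminus S}\bt_{T\setminus S}+w$ is independent of $X_S$, and its entries are i.i.d.\ $\mathsf N(0,\sigma^2+\|\bt_{T\setminus S}\|^2)$. The number $R(I,S)$ is the length of its projection onto $\spn(X_S)^\perp$, which has dimension $n-|S|$ almost surely.
\end{proof}

The last lemma is a crude form of the random projection bound of \citet{DG}.

\begin{lemma}[Volume bound]\label{lem:vol}
Let $W$ be a random subspace of $\RR^d$ with $\dim W\ge m\ge1$, whose law is invariant under orthogonal maps. For every fixed $v\ne0$ and $t\ge0$,
\[
\PP\big(\|P_Wv\|\le t\|v\|\big)\le2^{d/2}t^m.
\]
\end{lemma}

\begin{proof}
It suffices to treat $t>0$. By invariance the probability does not depend on $v$. We may therefore draw $v$ uniformly from the unit ball, independently of $W$, and then fix $W$. Shrinking $W$ to dimension $m$ only enlarges the event. On this event $v$ lies in the ellipsoid
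\[
t^{-2}\|P_Wv\|^2+\|v-P_Wv\|^2\le2,
\]
whose volume is $2^{d/2}t^m$ times that of the unit ball.
\end{proof}

\section{Proof of Theorem~\ref{thm:prac}}\label{app:prac}
\begin{proof}
Put
\[
A=\big[X/\sqrt n,\ I\big],\qquad\xi=w/\sqrt n,\qquad\theta^\natural=\big(\bt,\ (\Pt-I)X\bt/\sqrt n\big).
\]
Then $y/\sqrt n=A\theta^\natural+\xi$, and \eqref{eq:lasso} minimizes $F(\theta)=\frac12\|y/\sqrt n-A\theta\|^2+\sum_j\lambda_j|\theta_j|$, where each $\lambda_j$ is $\lambda_\beta$ or $\lambda_\Xi$. Let $H$ be the set of rows moved by $\Pt$. The vector $\theta^\natural$ is supported on the set $J$ formed by $T$ in the first block and $H$ in the second.

Taking $C$ large in (i) and (ii) makes $n$ large, makes $k/n$ and $h/n$ small, and ensures that
\[
D^2:=k\lambda_\beta^2+h\lambda_\Xi^2\le\sigma^2.
\]
Call an event \emph{likely} if it fails with probability at most $n^{-\varepsilon}/10$. We use fewer than ten likely events. The constants in $\lesssim$ depend only on $\varepsilon$.

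\vspace{0.1in}\noindent\textbf{Step I: the restricted problem.}
For large $c_0,c_1$, each of the following is likely:
\[
\|\xi\|\le2\sigma,\qquad|\langle A_j,\xi\rangle|\le\lambda_j\ \text{for all }j,\qquad\max_{i\le n,\,j\in T}|X_{ij}|\lesssim\sqrt{\log n},\qquad A_J^\top A_J\succeq\tfrac12I.
\]
The first three follow from Facts~\ref{fact:chi} and~\ref{fact:tail}, since $\langle X_j,\xi\rangle\sim\mathsf N(0,\|\xi\|^2)$ given $\xi$. For the fourth, use Fact~\ref{fact:sv}. The diagonal blocks $X_T^\top X_T/n$ and $I$ are both $\succeq\frac34I$, and the off-diagonal block, the $H\times T$ submatrix of $X/\sqrt n$, has operator norm at most $\frac14$.

Let $\bar\theta$ minimize $F$ among vectors supported on $J$. It is unique because $A_J$ has full column rank almost surely. Put $u=(\bar\theta-\theta^\natural)_J$, and let $\rho=\xi-A_Ju$ be the residual. Optimality gives $|\langle A_j,\rho\rangle|\le\lambda_j$ for $j\in J$, so $\|A_J^\top A_Ju\|=\|A_J^\top(\xi-\rho)\|\le2D$. Consequently
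\[
\|u\|\le4D,\qquad\|A_Ju\|^2\le8D^2,\qquad\|\rho\|\le5\sigma.
\]

\noindent\textbf{Step II: $\bar\theta$ solves the full problem.}
The residual $\rho$ is a function of $(X_T,w)$. For $j\notin T$, it follows that $\langle X_j,\rho\rangle\sim\mathsf N(0,\|\rho\|^2)$ given $\rho$.

Next, let $U$ be an orthogonal matrix that fixes the coordinate vectors indexed by $H$. It commutes with $\Pt$. The substitution $(X,w)\mapsto(UX,Uw)$ preserves the law of the data and sends $(y,A_J)$ to $(Uy,UA_J)$. It therefore keeps $\bar\theta$ and sends $\rho$ to $U\rho$. Thus $\rho_{H^c}$ is spherically symmetric in dimension $n-h\ge n/2$.

By Fact~\ref{fact:tail}, both of the following are likely:
\[
\max_{j\notin T}\frac{|\langle X_j,\rho\rangle|}{\sqrt n}\lesssim\|\rho\|\sqrt{\frac{\log p}n},\qquad
\max_{i\notin H}|\rho_i|\lesssim\|\rho\|\sqrt{\frac{\log n}n}.
\]
Since $\|\rho\|\le5\sigma$ and $c_0,c_1$ are large, $|\langle A_j,\rho\rangle|<\lambda_j$ for all $j\notin J$. Convexity and optimality on $J$ give
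\[
F(\theta)-F(\bar\theta)\ge\sum_{j\notin J}\big(\lambda_j-|\langle A_j,\rho\rangle|\big)|\theta_j|\qquad\text{for all }\theta.
\]
Hence every minimizer of $F$ is supported on $J$ and equals $\bar\theta$.

\vspace{0.1in}\noindent\textbf{Step III: sorting.}
Let $y'=(\Pt)^\top y$ and $\delta=n^{-2-\varepsilon}\|\bt\|$. By Steps I and II, for some $C'=C'(\varepsilon,c_0,c_1)$,
\[
\|y'-X\widetilde\beta\|_\infty\le\|w\|_\infty+\sqrt k\,\|u\|\max_{i\le n,\,j\in T}|X_{ij}|\le C'\sigma\sqrt B.
\]
By (iii), the right side is at most $\delta/2$ once $C\ge4C'^2$. By \eqref{eq:gap}, $\Delta(y')>\delta$ with probability at least $1-n^{-\varepsilon}$. In that case the entries of $y'$ and of $X\widetilde\beta$ are in the same strict order. The rearrangement inequality then shows that $\Pt$ is the only maximizer in \eqref{eq:sort}. The total failure probability is at most $2n^{-\varepsilon}$.
\end{proof}

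\section{Useful Facts About Probability Inequalities}
These textbook bounds are the only probability estimates we quote. The main theorem uses only the first.

\begin{fact}[{\citealp[Proposition~2.9 and Example~2.11]{Wc}}]\label{fact:chi}
For $0<\gamma\le1$, each of $\PP(\chi^2_d\ge(1+\gamma)d)$ and $\PP(\chi^2_d\le(1-\gamma)d)$ is at most $e^{-\gamma^2d/8}$.
\end{fact}

\begin{fact}\label{fact:tail}
Let $t\ge0$. If $g\sim\mathsf N(0,1)$, then $\PP(|g|\ge t)\le2e^{-t^2/2}$. If $u$ is uniform on the unit sphere of $\RR^d$, then $\PP(|u_1|\ge t)\le2e^{-dt^2/2}$ \citep[Lemma~2.2]{Ball}.
\end{fact}

\begin{fact}[{\citealp[Theorem~II.13]{DS}}]\label{fact:sv}
Let $Z$ be an $a\times b$ matrix with i.i.d.\ $\mathsf N(0,1)$ entries, and let $t\ge0$. The largest singular value of $Z$ exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. If $a\ge b$, the smallest is below $\sqrt a-\sqrt b-t$ with probability at most $e^{-t^2/2}$.
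\end{fact}

\end{document}
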